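# Differentially Private Federated Learning under Sparse Heterogeneity: A Cube-Root Law for Shared Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous federated regression, each of $m$ machines holds $n$ records. Its coefficient vector is the sum of an $s_0$-sparse part shared by all machines and an $s_1$-sparse part of its own. Without privacy, pooling estimates each shared coefficient to accuracy $(mn)^{-1/2}$. Without heterogeneity, privacy adds $\sqrt{s_0}/(mn\epsilon)$. The analysis of Zhang, Nakada and Zhang (2024) uses this same rate when both are present. We prove that in general no algorithm attains it, even with a trusted server. In high dimension, the minimax error per shared coefficient is, up to logarithms,
$$
\frac1{\sqrt{mn}}+\frac{\sqrt{s_0}}{mn\epsilon}+\frac{s_1^{1/3}}{n^{1/6}(mn\epsilon)^{2/3}}.
$$
The third term appears even if only one nonzero coefficient is shared and errors on all other coordinates are ignored. We obtain the corresponding rates for confidence intervals, for privacy of entire machines, and for $\ell_p$ similarity.

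## 1 Introduction

### 1.1 Overview

Machines with different models join a federation in order to learn what those models have in common. Zhang, Nakada and Zhang [18] study this problem under differential privacy with a trusted server. Machine $i$ has regression vector $\beta^{(i)}=u+v_i$, and all machines agree on an unknown set $\mathcal S$ of $s_0$ coordinates that supports $u$. Their method first estimates $u$ centrally and then estimates each $v_i$ locally. The proof of their Theorem 7 asserts that, up to logarithms, the first stage satisfies
$$
\|\hat u-u\|_2^2\lesssim \frac{s_0}{mn}+\frac{s_0^2}{m^2n^2\epsilon^2}. \tag{1.1}
$$
This is the homogeneous rate, with no dependence on the $v_i$.

We examine the weakest form of (1.1), in which only errors on $\mathcal S$ count. With known design covariance, this form holds if privacy is dropped, and it holds if heterogeneity is dropped. We show that it can fail by a polynomial factor when both are kept.

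The obstruction comes from weak individual effects. Spread over many machines, they create decoy coordinates whose average equals the value of a shared coefficient. A private server can report only a limited number of coordinates accurately. It can try to discard the decoys by testing them for heterogeneity, but those tests also consume privacy. We construct decoys at every scale of heterogeneity so that both options are too expensive.

Our contributions are as follows.

- We prove a lower bound with a cube-root term that couples privacy and heterogeneity (Theorem 1). It applies to every trusted-server protocol, whether the protected unit is one record, a group of records or a whole machine. The same term bounds the length of jointly released confidence intervals (Theorem 2).
- We give an algorithm that matches the bound up to logarithms (Theorem 3). It runs in polynomial time for known design covariance. A second version handles an unknown covariance with sparse inverse.
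- We determine the rate for shared coefficients under $\ell_p$ similarity, a direction proposed in [18]. The exponent is $1/(2+p)$ for $1\le p\le2$ and stays at $1/3$ for all $p\le1$ (Theorem 4).

### 1.2 Related Work

For one population, Cai, Wang and Zhang [3] established the rate (1.1) up to logarithms. Steinke and Ullman [15] proved lower bounds for private selection, and Gu and Cai [9] studied private support recovery. Levy et al. [13] treated privacy for users who hold many records. In the private transfer learning rates of Li et al. [14] and the personalized bounds of Chen and Zhu [5], heterogeneity and privacy enter through separate summands. To our knowledge, the homogeneous bound was the strongest lower bound available for our problem.

A cube-root exponent also occurs in private learning over an $\ell_1$ ball [16]. It would therefore be natural if the goal were to estimate the average of the $\beta^{(i)}$ on every coordinate. Here the decoys need not be estimated, and many of them can be recognized from the data. The main difficulty is to show that this freedom does not help.

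Our lower bound builds on fingerprinting and tracing [2, 7] and on the score attack [4]. It traces second differences of likelihood ratios along a sequence of mixing distributions. Our algorithm combines robust coordinate-wise aggregation [17], averaging of debiased estimators [10, 12], peeling [8] and Lipschitz extension [1, 11].

**Notation.** For a random variable, $\|\cdot\|$ is the $L^2$ norm. The point mass at $b$ is $[b]$. We write $\Theta_j$ for column $j$ of $\Theta=\Sigma^{-1}$. Positive constants $c,C$ depend only on the constant $L$ introduced below.

## 2 Preliminaries

### 2.1 Differential Privacy

The $n$ records of each machine are divided into $q$ *units* of equal size. Two data sets are adjacent if they differ in one unit. Thus $q=n$ gives the record-level privacy of [18], and $q=1$ protects whole machines.

**Definition 1.** An output $Z$ is $(\epsilon,\delta)$-private if $\mathbb P(Z(D)\in E)\le e^\epsilon\,\mathbb P(Z(D')\in E)+\delta$ for all adjacent $D,D'$ and all events $E$.

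We take $0<\epsilon\le1$ throughout. A statistic has sensitivity $\Delta$ if it changes by at most $\Delta$ between adjacent data sets.

**Proposition 1** ([6, 8]). Add independent Laplace noise of scale $2\Delta/\epsilon_0$ to statistics of sensitivity $\Delta$. Reporting one prespecified noisy statistic is $(\epsilon_0,0)$-private, and so is reporting the index of the largest. An adaptive composition of $K$ such steps is $(\epsilon',\delta)$-private with
$$\epsilon'=\epsilon_0\sqrt{2K\log(1/\delta)}+K\epsilon_0(e^{\epsilon_0}-1).$$

### 2.2 Problem Formulation

There are $m\ge2$ machines. Records are independent, and those on machine $i$ follow $y=x^\top\beta^{(i)}+w$. The server may inspect all the data, and only its output must be private. We use the model of [18], normalized as follows.

- **(P)** $\beta^{(i)}=u+v_i$ and $\|\beta^{(i)}\|_2\le1$. The set $\mathcal S=\operatorname{supp}(u)$ has at most $s_0$ elements, where $1\le s_0\le d$. Each $v_i$ vanishes on $\mathcal S$ and has at most $s_1$ nonzero entries.
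- **(D)** The covariate $x\in\mathbb R^d$ and the noise $w$ are independent and centered, with sub-Gaussian norms at most $L$, where $L\ge2$. The eigenvalues of $\Sigma=\mathbb Exx^\top$ lie in $[1/L,L]$.

The loss is $\|(\hat u-u)_{\mathcal S}\|_2^2$. Our results are stated in terms of
$$
M=m\sqrt q\,\epsilon,\qquad k_*=\min\{d,(s_1M)^{2/3}\},\qquad \psi^2=\frac1m+\frac{s_0+k_*}{M^2}.
$$
When $q=n$ and $d\ge(s_1M)^{2/3}$, the rate in the abstract has the same order as $\psi/\sqrt n$.

## 3 An Impossibility Result in the Trusted Central Server Setting

In this section $x\sim N(0,I_d)$ and $w\sim N(0,1)$, and both laws are known. We assume
$$
0\le\delta\le\frac1{m\sqrt q},\qquad s_0+s_1\le\min\{n,M^2\},\qquad \log m\le s_1\le M^2(n/m)^{3/2}. \tag{3.1}
$$
The condition $s_0+s_1\le M^2$ makes the rate no worse in order than a single machine's standard error. The last inequality follows from the others if $m\le n$ or $q\epsilon^2\ge(mn)^{-1/2}$.

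We require privacy only for the units of machines $2,\dots,m$. The results therefore also cover a personalized estimate that machine 1 computes from the server's output and its own raw data.

**Theorem 1.** *Under (3.1), every such private estimator satisfies*
$$
\sup_{\mathrm{(P)}}\ \mathbb E\|(\hat u-u)_{\mathcal S}\|_2^2\ \ge\ c\,\frac{s_0\psi^2}{n}.
$$

For record-level privacy, the right side has order
$$
\frac{s_0}{mn}+\frac{s_0(s_0+k_*)}{m^2n^2\epsilon^2}.
$$
The server pays as though there were $k_*$ additional signals. If $d\le(s_1M)^{2/3}$, the privacy cost is linear in the ambient dimension, even though the server is trusted.

For larger $d$, we have $\psi\asymp m^{-1/2}$ exactly when
$$
s_0+\sqrt m\,s_1\lesssim mq\epsilon^2 .
$$
In this threshold, one individual coefficient per machine counts as $\sqrt m$ shared coefficients. For record-level privacy, the new term matters when $\epsilon$ is small, as does the usual privacy term. For machine-level privacy, it matters at $\epsilon=1$ as soon as $s_1\gg\sqrt m$.

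**Example.** Let $s_0=1$, $m=s_1=n^{1/4}$, $d=n^2$ and $\delta=1/(2mn)$. Protect either machines with $\epsilon=1$ or records with $\epsilon=n^{-1/2}$. In both cases $M=m$. Up to logarithms, the optimal squared errors per shared coefficient are:

| Setting | Squared error |
|---|---|
| Heterogeneous, not private | $1/(mn)$ |
| Homogeneous with the same total sparsity, private | $1/(mn)$ |
| Heterogeneous and private | $1/(m^{2/3}n)$ |

The pooled average of $\Theta xy$ attains the first row, and Theorem 3 attains the others.

The record-level choice meets the growth conditions of [18, Theorem 7]. Hence no private algorithm satisfies (1.1) throughout the range of that theorem. Its final bound for the whole vector $\beta^{(i)}$ is not contradicted, because that bound contains a local term $s_1/n$ and
$$s_0k_*/M^2\le s_0\sqrt{s_1}/M\le s_0^2/M^2+s_1 .$$

The same obstruction applies to inference, even if coverage is required only one shared coordinate at a time.

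**Theorem 2.** *Assume (3.1). Let intervals $I_1,\dots,I_d$ be jointly private in the sense above. Suppose $\mathbb P(u_j\in I_j)\ge0.9$ for every parameter in (P) and every $j\in\mathcal S$. Then, for some parameter in (P),*
$$
\mathbb E\,\#\{j:\ \operatorname{length}(I_j)\ge c\,\psi/\sqrt n\}\ \ge\ d/2 .
$$

## 4 Estimation in the Heterogeneous Federated Learning Setting

### 4.1 Methods and Algorithms

Let $\Lambda=\log(dmn/\delta)$ and $B=C\Lambda$ with $C$ large. Let $\Pi$ be truncation to $[-5B,5B]$. Machine $i$ computes a score $h_{ij}(t)$, which is a bounded, low-sensitivity estimate of $\sqrt n\beta^{(i)}_j-t$. The server averages these into $h_j(t)=m^{-1}\sum_ih_{ij}(t)$.

**Known covariance.** With $g$ running over the units of machine $i$, set
$$
h_{ij}(t)=\Pi\Bigg(\frac1{\sqrt q}\sum_g\Pi\Big(\sqrt{\tfrac qn}\sum_{(x,y)\in g}\Theta_j^\top x\,y-\frac t{\sqrt q}\Big)\Bigg). \tag{4.1}
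$$

**Unknown covariance.** As in [18], suppose that every column of $\Theta$ is $s^*$-sparse, where $s^*\ge s_0+s_1$. Consider pairs $(\beta',\Sigma')$ such that $\beta'$ and the columns of $\Theta'=(\Sigma')^{-1}$ are $s^*$-sparse, and the eigenvalues of $\Sigma'$ lie in $[1/L,L]$. Put $w'=y-x^\top\beta'$.

A local data set $D'$ is *typical* for such a pair if, for all $j,j'$, each of
$$
x_jw',\qquad \Theta_j'^\top x\,w',\qquad x_jx_{j'}-\Sigma'_{jj'},\qquad \Theta_j'^\top x\,x_{j'}-\mathbf 1\{j=j'\} \tag{4.2}
$$
has a sum of absolute value at most $B\sqrt{n/q}$ over every unit, and at most $B\sqrt n$ over $D'$. Define
$$T_j'=\sqrt n\beta_j'+n^{-1/2}\sum_{D'}\Theta_j'^\top x\,w'.$$
For the data $D_i$ of machine $i$, set
$$
h_{ij}(t)=\inf\Big\{\Pi(T_j'-t)+\frac{20B}{\sqrt q}\operatorname{dist}(D_i,D')\Big\}. \tag{4.3}
$$
The infimum is over typical triples $(D',\beta',\Sigma')$, and $\operatorname{dist}$ counts differing units. This function is semialgebraic and hence measurable.

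**Algorithm 1: Private Estimation of Shared Coefficients**

*Input:* the scores $h_j$ and the parameters
$$
k=\min\{d,s_0+\lceil k_*\rceil\},\quad T=\lceil\log_2(2mn)\rceil,\quad \Delta=\frac{20B}{m\sqrt q},\quad \epsilon_0=\frac{\epsilon}{4\sqrt{k(T+1)\log(1/\delta)}}.
$$
Every noisy evaluation uses fresh Laplace noise of scale $2\Delta/\epsilon_0$.

*Step 1.* Repeat $k$ times: among the coordinates not yet selected, select the one with the largest noisy value of $|h_j(0)|$.

*Step 2.* For each selected $j$, bisect $[-\sqrt n,\sqrt n]$ for $T$ rounds. Keep the right half if the noisy value of $h_j$ at the midpoint is positive, and the left half otherwise.

*Output:* for selected $j$, let $\hat u_j$ be the final midpoint divided by $\sqrt n$. For all other $j$, let $\hat u_j=0$.

Step 1 selects about $s_0+k_*$ coordinates, which leaves room for the decoys.

### 4.2 Theoretical Results

Let $\mathcal A\supseteq\mathcal S$ be the set of all coordinates on which the machines agree, including common zeros.

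**Theorem 3.** *For $0<\delta\le1/2$, Algorithm 1 is $(\epsilon,\delta)$-private. Assume (P), (D) and $s_0+k_*\le cM^2/\Lambda^4$. Each of the following holds with probability at least $1-(dmn)^{-2}$.*

*(a) With scores (4.1),*
$$\max_{j\in\mathcal A}|\hat u_j-\beta_j^{(1)}|\le C\Lambda^3\,\frac{\psi}{\sqrt n}.$$

*(b) With scores (4.3), if the columns of $\Theta$ are $s^*$-sparse and $s_0+s_1\le s^*\le c\sqrt n/\Lambda$,*
$$\max_{j\in\mathcal A}|\hat u_j-\beta_j^{(1)}|\le C\Lambda^3\,\frac{\psi}{\sqrt n}+C\Lambda^2\,\frac{s^*}{n}.$$

Since $|\hat u_j|\le1$, part (a) gives risk at most $C\Lambda^6s_0\psi^2/n$. It also gives simultaneous intervals on $\mathcal A$ of half-width $C\Lambda^3\psi/\sqrt n$. Theorems 1 and 2 are therefore tight up to logarithms.

By part (b), the same conclusion holds for unknown covariance when $s^*\lesssim\sqrt{n/m}$. Up to logarithms, this is the usual condition for averaging debiased estimators [12].

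We finally replace exact sparsity of the individual parts by an $\ell_p$ constraint.

**Theorem 4.** *Let $0<p\le2$ and $\bar p=\max\{p,1\}$. In (P), replace $\|v_i\|_0\le s_1$ by $\|\sqrt n\,v_i\|_p^p\le s_1$, with $s_1$ still an integer. Then Theorems 1, 2 and 3(a) hold with*
$$k_*=\min\{d,\ (s_1M^{\bar p})^{2/(2+\bar p)}\}.$$

For large $d$, the additional error is $n^{-1/2}(s_1/M^2)^{1/(2+\bar p)}$. Thus assuming that the individual parts are sparser than $\ell_1$ does not improve the exponent.

## 5 Discussions and Future Work

Even with a trusted server, privacy and heterogeneity interact in the estimation of shared coefficients. We have identified this interaction up to logarithms.

Three questions remain. The exact logarithmic factors are unknown. Our lower bounds include $\delta=0$, but the algorithm needs $\delta>0$. Finally, we have no efficient implementation of (4.3), and for unknown covariance our bounds need not match when $s^*\gg\sqrt{n/m}$.

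## A Proof of Main Results

Throughout, $\theta_{ij}=\sqrt n\,\beta_j^{(i)}$.

### A.1 Proof of Theorems 1 and 2

Let $Z$ be the output. On machine $i$, let $X_{ij}\in\mathbb R^n$ be design column $j$ and let $W_i$ be the noise vector. The likelihood ratio for changing $\theta_{ij}$ to $\theta_{ij}+t$ is
$$
R_{ij}(t)=\exp\Big(\frac{t\langle X_{ij},W_i\rangle}{\sqrt n}-\frac{t^2\|X_{ij}\|_2^2}{2n}\Big).
$$
We use two lemmas, proved in Appendix B.

**Lemma 1.** *Fix the regression vectors, a set $A$ of coordinates and functions $f_j(Z)\in[0,1]$. Let $H_{ij}$ be a centered function of $(X_{ij},W_i)$ with $\|H_{ij}\|\le\gamma$ and $\|\mathbb E[H_{ij}\mid W_i]\|\le\gamma'$. Then*
$$
\Big|\mathbb E\sum_{j\in A}f_j(Z)\sum_{i=1}^mH_{ij}\Big|\le\gamma\big(2M\sqrt{|A|}+3|A|\big)+\gamma'\sqrt m\,|A| .
$$

**Lemma 2.** *If $t,t+b,t+2b\in[-1/4,1/4]$, then $\|R_{ij}(t)\|\le C$ and*
$$
\|R_{ij}(t)-2R_{ij}(t+b)+R_{ij}(t+2b)\|\le Cb^2,\qquad \|\mathbb E[R_{ij}(t)\mid W_i]-1\|\le Ct^2/\sqrt n .
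$$

**Step 1: reduction to a property of priors.** Our priors are i.i.d. across coordinates. Coordinate $j$ has a uniform sign $\omega_j$ and an independent state $\tau_j$. Two states are distinguished:

- With probability $s_0/(100d)$ the coordinate is *planted*, meaning $\theta_{ij}=\omega_ja$ for all $i$. Planted coordinates are assigned to $u$.
- With probability at least $0.79$ it is *null*, meaning $\theta_{ij}=0$ for all $i$.

For functions $f_j(Z,\omega_j)\in[0,1]$, put
$$F(\tau)=\frac1d\sum_j\mathbb E[f_j(Z,\omega_j)\mid\tau_j=\tau].$$
We say that the prior *hides height $a$* if the following two conditions hold.

- **(H1)** Given that coordinate $j$ is planted, or given that it is null, (P) holds with probability at least $0.98$.
- **(H2)** For every choice of the $f_j$, we have $|F(\text{planted})-F(\text{null})|\le0.01$.

Suppose a prior hides height $a$, and take $f_j=\mathbf 1\{\omega_j\hat u_j\le0\}$. At a null coordinate, $\omega_j$ is independent of $Z$. Thus $F(\text{null})\ge1/2$ and $F(\text{planted})\ge0.49$. A planted coordinate with $f_j=1$ has squared error at least $a^2/n$, so
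$$
\mathbb E\big[\|(\hat u-u)_{\mathcal S}\|_2^2\,\mathbf 1_{\mathrm{(P)}}\big]\ge\frac{s_0}{100}\cdot\frac{a^2}n\,(0.49-0.02).
$$

For intervals, take $f_j=\mathbf 1\{\omega_ja/\sqrt n\in I_j\}$. Coverage gives $F(\text{planted})\ge0.98\cdot0.9$, so $F(\text{null})\ge0.87$. Averaged over $j$ and conditional on $j$ being null, $I_j$ therefore contains both $\pm a/\sqrt n$ with probability at least $2(0.87)-1=0.74$. Hence
$$
\mathbb E\big[\#\{j:\operatorname{length}(I_j)\ge2a/\sqrt n\}\,\mathbf 1_{\mathrm{(P)}}\big]\ge0.79\,(0.74-0.02)\,d>d/2 .
$$
Both theorems follow once we hide a height $a\ge c\psi$.

**Step 2: the homogeneous terms.** Let $0<k\le\min\{d,M^2\}$ and set $\theta_{ij}=\omega_j\tau_j$. The state $\tau_j$ equals $a$ with probability $s_0/(100d)$, is uniform on $(0,a)$ with probability $k/(100d)$, and is $0$ otherwise.

Let $A=\{j:0<\tau_j<a\}$ and $H_{ij}=\omega_j\langle X_{ij},W_i\rangle/\sqrt n$. Differentiating the Gaussian likelihood and integrating over $\tau_j$ gives
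$$
F(a)-F(0)=\frac{100a}k\,\mathbb E\sum_{j\in A}f_j\sum_iH_{ij}.
$$
Condition on all prior variables and apply Lemma 1 with $\gamma=1$ and $\gamma'=0$. Alternatively, use $\mathbb E|\sum_iH_{ij}|\le\sqrt m$. Since $\mathbb E|A|=k/100$, these two bounds yield
$$
|F(a)-F(0)|\le a\min\{23M/\sqrt k,\ \sqrt m\}. \tag{A.1}
$$

Take $k=s_0$ and $a=c\max\{\sqrt{s_0}/M,m^{-1/2}\}$, and assign every nonzero coordinate to $u$. Then (H2) holds. By Markov's inequality, fewer than $s_0$ coordinates other than $j$ are nonzero with probability at least $0.98$. On that event $\|\beta^{(i)}\|_2^2\le s_0a^2/n\le1$, which gives (H1).

**Step 3: decoys at every scale.** Choose an integer $J\ge1$ such that $a=2^{-J-2}$ satisfies
$$c_1\sqrt{k_*}/(2M)<a\le c_1\sqrt{k_*}/M,$$
where $c_1$ is a small absolute constant. Since $\sqrt{k_*}/M\le(s_1/M^2)^{1/3}$, (3.1) implies
$$
k_*a\le c_1s_1,\qquad a\le c_1\min\{1,\sqrt{n/m}\}. \tag{A.2}
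$$
For $0\le\ell\le J$, define
$$
b_\ell=2^\ell a,\qquad \pi_\ell=(1-2^{-\ell})[0]+2^{-\ell}[b_\ell],\qquad k_\ell=k_*b_\ell^{3/2}.
$$
Each $\pi_\ell$ has mean $a$, with $\pi_0=[a]$ and $b_J=1/4$. Put $\pi_{J+1}=[0]$, and define $\pi_\tau$ on $[0,J+1]$ by linear interpolation. The increments $\lambda_\ell=\pi_{\ell+1}-\pi_\ell$ are
$$
\lambda_\ell=2^{-\ell-1}\big([0]-2[b_\ell]+[2b_\ell]\big)\quad(\ell<J),\qquad \lambda_J=2^{-J}\big([0]-[b_J]\big). \tag{A.3}
$$

Let $\tau_j=0$ with probability $s_0/(100d)$. With probability $k_\ell/d$, let $\tau_j$ be uniform on $(\ell,\ell+1)$. Otherwise let $\tau_j=J+1$. Since $\sum_\ell k_\ell\le k_*/5\le d/5$, this last state has probability at least $0.79$.

Given $\tau_j$, draw $\vartheta_{ij}\sim\pi_{\tau_j}$ independently over $i$ and set $\theta_{ij}=\omega_j\vartheta_{ij}$. State $0$ is planted and state $J+1$ is null. Coordinates in all other states are assigned to the $v_i$.

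To verify (H1), note that $\|v_i\|_0$ is a sum of independent indicators. Its mean is at most
$$\sum_\ell k_\ell2^{-\ell}=k_*a\sum_\ell b_\ell^{1/2}\le2c_1s_1 .$$
This remains true under either conditioning in (H1). As $s_1\ge\log m$,
$$
\mathbb P\big(\max_i\|v_i\|_0>s_1\big)\le m\,\frac{(2c_1s_1)^{s_1}}{s_1!}\le(2e^2c_1)^{s_1}\le0.01 .
$$
With probability at least $0.99$, fewer than $s_0$ coordinates other than $j$ are planted. When both bounds hold, $\|\beta^{(i)}\|_2^2\le(s_0+s_1)/(16n)\le1$. This proves (H1).

**Step 4: consecutive scales are privately indistinguishable.** For $\tau\in(\ell,\ell+1)$, the derivative of $\pi_\tau^{\otimes m}$ is the sum over $i$ of the product measures with factor $i$ replaced by $\lambda_\ell$. We implement that replacement by a likelihood ratio:
$$
\frac{d}{d\tau}\mathbb E[f_j\mid\tau_j=\tau]=\mathbb E\Big[f_j\sum_iH_{ij}\,\Big|\,\tau_j=\tau\Big],\qquad H_{ij}=\int R_{ij}\big(\omega_j(\vartheta-\vartheta_{ij})\big)\,\lambda_\ell(d\vartheta).
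$$
Let $A_\ell=\{j:\ell<\tau_j<\ell+1\}$. The density of $\tau_j$ on this interval is $k_\ell/d$, so
$$
F(\ell+1)-F(\ell)=\frac1{k_\ell}\,\mathbb E\sum_{j\in A_\ell}f_j\sum_iH_{ij}. \tag{A.4}
$$

Condition on all prior variables. Each $H_{ij}$ is centered, because $\lambda_\ell$ has total mass zero. The arguments of $R_{ij}$ have absolute value at most $\min\{2b_\ell,1/4\}$. Lemma 2, (A.3) and the identity $2^{-\ell}b_\ell^2=ab_\ell$ give
$$
\|H_{ij}\|\le Cab_\ell,\qquad \|\mathbb E[H_{ij}\mid W_i]\|\le Cab_\ell/\sqrt n .
$$
For $\ell=J$, the first bound uses $\|R_{ij}\|\le C$ and $2^{-J}=16ab_J$.

Apply Lemma 1 in (A.4), with $\mathbb E|A_\ell|=k_\ell$ and $\mathbb E\sqrt{|A_\ell|}\le\sqrt{k_\ell}$. We obtain
$$
|F(\ell+1)-F(\ell)|\le Ca\Big(\frac{M\,b_\ell^{1/4}}{\sqrt{k_*}}+b_\ell+b_\ell\sqrt{\frac mn}\Big).
$$
The sums over $\ell$ are geometric. By (A.2) and the choice of $a$,
$$
|F(0)-F(J+1)|\le Ca\Big(\frac M{\sqrt{k_*}}+1+\sqrt{\frac mn}\Big)\le3Cc_1 .
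$$
This gives (H2) for small $c_1$. The larger of the heights in Steps 2 and 3 is at least $c\psi$, which completes both proofs. $\square$

### A.2 Proof of Theorem 3

Let $\rho_j=m^{-1}\sum_i\min\{1,|\theta_{ij}|\}$. Put $\eta=B/\sqrt m+\chi$, where $\chi=0$ in case (a) and $\chi=256Ls^*B^2/\sqrt n$ in case (b).

**Lemma 3.** *Every $h_j(t)$ has sensitivity at most $\Delta$. Under the assumptions of Theorem 3, the following hold together with probability at least $1-(dmn)^{-2}/2$.*

1. *For every $j\in\mathcal A$ and every $t$, $\ \operatorname{sign}(\theta_{1j}-t)\,h_j(t)\ge\min\{|\theta_{1j}-t|,4B\}-\eta$.*
2. *For every $j$, $\ |h_j(0)|\le\eta+6B\rho_j$.*

The algorithm consists of $k(T+1)$ steps of the kind in Proposition 1. Their composition has
$$\epsilon'\le\frac{\sqrt2\,\epsilon}4+\frac{\epsilon^2}{8\log(1/\delta)}\le\epsilon,$$
which proves privacy.

With probability at least $1-(dmn)^{-2}/2$, all Laplace variables have absolute value at most $\zeta=C\Lambda^3\sqrt k/M$. We work on this event and that of Lemma 3. Put $a_*=\sqrt{k_*}/M$. For a small enough constant in the assumptions, $\eta\le B$, $\zeta\le B/4$ and $6a_*\le1$.

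*Unselected coordinates.* These exist only if $k<d$, in which case $k_*a_*=s_1$. Since $\sum_{j\notin\mathcal S}\rho_j\le s_1$, at most $k_*$ coordinates outside $\mathcal S$ have $\rho_j>a_*$. By Lemma 3, at most $k$ coordinates satisfy
$$|h_j(0)|>\eta+6Ba_* .$$
If an unselected coordinate exceeded this threshold by more than $2\zeta$, then it and all $k$ selected coordinates would exceed the threshold, a contradiction. Every unselected $j\in\mathcal A$ therefore satisfies
$$
\min\{|\theta_{1j}|,4B\}\le2\eta+2\zeta+6Ba_*<4B .
$$
Hence $|\theta_{1j}|\le2\eta+2\zeta+6Ba_*$.

*Selected coordinates.* For $j\in\mathcal A$, the noisy score has the sign of $\theta_{1j}-t$ whenever $|\theta_{1j}-t|>\eta+\zeta$. During bisection, the left endpoint thus stays at most $\theta_{1j}+\eta+\zeta$, and the right endpoint stays at least $\theta_{1j}-\eta-\zeta$. The final interval has length at most $m^{-1/2}$, so its midpoint is within $\eta+\zeta+m^{-1/2}$ of $\theta_{1j}$.

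Both errors are at most $C(\Lambda^3\psi+\chi)$. Dividing by $\sqrt n$ finishes the proof. $\square$

### A.3 Proof of Theorem 4

For the upper bound, Jensen's inequality gives
$$\sum_{j\notin\mathcal S}\rho_j^{\bar p}\le\frac1m\sum_i\|\sqrt n\,v_i\|_p^p\le s_1 .$$
When $k<d$, the new definition of $k_*$ gives $k_*a_*^{\bar p}=s_1$. Again at most $k_*$ coordinates outside $\mathcal S$ have $\rho_j>a_*$. This count was the only use of the sparsity of $v_i$ in Theorem 3(a).

For the lower bounds, Step 2 of Appendix A.1 supplies the homogeneous terms as before. If $p\le1$, the prior of Step 3 also applies. Its entries satisfy $|\theta_{ij}|\le1$, so $\|\sqrt n\,v_i\|_p^p\le\|v_i\|_0$.

If $p>1$, use the prior of Step 2 with $k=k_*\le M^2$ and $a=c\sqrt{k_*}/M$. Assign the coordinates in $A$ to the $v_i$. Inequality (A.1) gives (H2). Under either conditioning in (H1), with probability at least $0.98$ we have $|A|\le k_*$ and at most $s_0$ planted coordinates. Then $\|\sqrt n\,v_i\|_p^p\le k_*a^p\le s_1$. Since $a\le1$ and $p\le2$, also $n\|\beta^{(i)}\|_2^2\le s_0+s_1\le n$. This proves (H1). $\square$

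## B Proof of Lemmas

### B.1 Proof of Lemma 1

Write $H_{ij}=G_{ij}+\mathbb E[H_{ij}\mid W_i]$, so that $\|G_{ij}\|\le\gamma$. The conditional expectations are centered and independent over $i$. By Cauchy–Schwarz, they contribute at most $\gamma'\sqrt m|A|$. The terms $G_{1j}$ contribute at most $\gamma|A|$.

Fix $i\ge2$. Let $\mathcal F_g$ be generated by $W_i$ and the covariates in the first $g$ units of machine $i$. Define
$$D_{jg}=\mathbb E[G_{ij}\mid\mathcal F_g]-\mathbb E[G_{ij}\mid\mathcal F_{g-1}].$$
Then $G_{ij}=\sum_{g=1}^qD_{jg}$ and $\sum_g\|D_{jg}\|^2\le\gamma^2$.

Fix $g$ and put $U(z)=\sum_{j\in A}f_j(z)D_{jg}$. Replace the covariates of unit $g$ by an independent copy, and recompute its responses with the same noise. Let $Z'$ be the output on this adjacent data set.

Condition on both data sets and integrate the privacy inequality over the level sets of $U_+$ and $U_-$. Since $|U|\le\sum_{j\in A}|D_{jg}|$, taking expectations gives
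$$
|\mathbb EU(Z)-\mathbb EU(Z')|\le(e^\epsilon-1)\,\mathbb E|U(Z')|+2\delta\sum_{j\in A}\|D_{jg}\| .
$$

Now condition on $Z'$, the noise, and all covariates except the original ones of unit $g$. Each $D_{jg}$ is then centered. They are independent over $j$, because they depend on different design columns. Hence $\mathbb EU(Z')=0$ and $\mathbb E|U(Z')|\le(\sum_{j\in A}\|D_{jg}\|^2)^{1/2}$.

Sum over $g$, using Cauchy–Schwarz and $e^\epsilon-1\le2\epsilon$:
$$
\Big|\mathbb E\sum_{j\in A}f_j(Z)G_{ij}\Big|\le2\sqrt q\,\gamma\big(\epsilon\sqrt{|A|}+\delta|A|\big).
$$
Summing over $i\ge2$ and using $m\sqrt q\,\delta\le1$ proves the lemma. $\square$

### B.2 Proof of Lemma 2

Drop the indices and let $\kappa=\|X\|_2^2/n$. Integrating over $W$ gives $\mathbb E[R(t)R(t')]=\mathbb Ee^{\kappa tt'}$. By Jensen's inequality, $\mathbb E\kappa^\nu\le(2\nu-1)!!\le2^\nu\nu!$. For every finitely supported signed measure $\lambda$ on $[-1/4,1/4]$, it follows that
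$$
\Big\|\int R\,d\lambda\Big\|^2=\sum_{\nu\ge0}\frac{\mathbb E\kappa^\nu}{\nu!}\Big(\int t^\nu d\lambda\Big)^2\le\sum_{\nu\ge0}2^\nu\Big(\int t^\nu d\lambda\Big)^2 .
$$
For a point mass, the right side is at most $\sum_\nu8^{-\nu}$. For a second difference with step $b$, we have $|\int t^\nu d\lambda|\le b^2\nu(\nu-1)4^{2-\nu}$, so the right side is at most $Cb^4$.

Integrating instead over $X$ shows that $\mathbb E[R(t)\mid W]$ is the density ratio of $N(0,(1+t^2/n)I_n)$ to $N(0,I_n)$. Its mean is one, and its variance is
$$(1-t^4/n^2)^{-n/2}-1\le Ct^4/n. \qquad\square$$

### B.3 Proof of Lemma 3

Changing one unit changes (4.1) by at most $10B/\sqrt q$. By the triangle inequality for $\operatorname{dist}$, it changes (4.3) by at most $20B/\sqrt q$. This proves the sensitivity bound.

At the true parameters, the functions in (4.2) and the functions $\Theta_j^\top xy-\beta_j^{(i)}$ are centered, with bounded sub-exponential norms. Consider their sums over each unit, each machine and the whole data set. By Bernstein's inequality and a union bound, with the stated probability every such sum has absolute value at most $B$ times the square root of its number of terms. We work on this event.

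**Case (a).** Let $\xi_{ij}=n^{-1/2}\sum_{D_i}(\Theta_j^\top xy-\beta^{(i)}_j)$. Then $|\xi_{ij}|\le B$ and $|m^{-1}\sum_i\xi_{ij}|\le B/\sqrt m$. If $|t-\theta_{ij}|\le4B$, neither truncation is active, and
$$h_{ij}(t)=\theta_{ij}+\xi_{ij}-t .$$
Since $h_{ij}$ is nonincreasing, the first assertion follows. Since $|h_{ij}|\le5B$, we also have $|h_{ij}(0)-\xi_{ij}|\le6B\min\{1,|\theta_{ij}|\}$. Averaging over $i$ gives the second assertion.

**Case (b).** Now let $\xi_{ij}=n^{-1/2}\sum_{D_i}\Theta_j^\top x\,w$ and $T_{ij}=\theta_{ij}+\xi_{ij}$. The argument for case (a) applies to the functions $\Pi(T_{ij}-t)$. It remains to prove
$$|h_{ij}(t)-\Pi(T_{ij}-t)|\le\chi .$$
The true triple $(D_i,\beta,\Sigma)$, with $\beta=\beta^{(i)}$, is typical. Hence $h_{ij}(t)\le\Pi(T_{ij}-t)$. For the other direction, take any typical $(D',\beta',\Sigma')$ and let $r=\operatorname{dist}(D_i,D')$. We show that
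$$
|\Pi(T_{ij}-t)-\Pi(T_j'-t)|\le20Br/\sqrt q+\chi . \tag{B.1}
$$
If $r>\sqrt q/2$, this follows from $|\Pi|\le5B$.

Otherwise, let $I$ consist of the records in the common units, so that $|I|\ge n/2$. For either parameter pair, each function in (4.2) has a sum over $I$ of absolute value at most
$$B\sqrt n+rB\sqrt{n/q}\le2B\sqrt n .$$
Its average over $I$ is therefore at most $\lambda=4B/\sqrt n$ in absolute value.

Let $\hat\Sigma$, $z$ and $z'$ be the averages of $xx^\top$, $xw$ and $xw'$ over $I$. For every $2s^*$-sparse vector $v$,
$$v^\top\hat\Sigma v\ge(1/L-2s^*\lambda)\|v\|_2^2\ge\|v\|_2^2/(2L).$$
Together with $\|v\|_1^2\le2s^*\|v\|_2^2$, this gives $\|v\|_1\le4Ls^*\|\hat\Sigma v\|_\infty$.

Both $\hat\Sigma(\beta-\beta')=z'-z$ and $\hat\Sigma(\Theta_j-\Theta_j')$ have sup norm at most $2\lambda$. Hence $\|\beta-\beta'\|_1$ and $\|\Theta_j-\Theta_j'\|_1$ are at most $8Ls^*\lambda$.

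Set $V=\beta_j+\Theta_j^\top z$ and $V'=\beta_j'+\Theta_j'^\top z'$. With $e_j$ the $j$th coordinate vector,
$$
V-V'=(\Theta_j-\Theta_j')^\top z+(e_j-\hat\Sigma\Theta_j')^\top(\beta-\beta').
$$
Thus $\sqrt n\,|V-V'|\le16Ls^*\lambda^2\sqrt n=\chi$.

Finally, restoring the $r$ omitted units gives
$$
|T_{ij}-\sqrt nV|\le\frac{rB\sqrt{n/q}+(n-|I|)\lambda}{\sqrt n}\le\frac{5Br}{\sqrt q}.
$$
The same bound holds for $|T_j'-\sqrt nV'|$. Since $\Pi$ is 1-Lipschitz, (B.1) follows. $\square$
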